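\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Dependent samples in EIV regression]{The cost of dependence between samples in nonparametric errors-in-variables regression}
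\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confidence bands for errors-in-variables regression can be built from a main sample of size $n$ and a sample of size $m$ from the measurement error distribution, and existing theory lets the two samples be arbitrarily dependent. We show that this freedom can change the minimax rate. We consider H\"older smoothness $\beta>1/2$ and bounded error densities with $O(|u|^{-4})$ tails whose characteristic function has order $|t|^{-\alpha}$, $\alpha>1$, and derivative $O(|t|^{-\alpha-\gamma})$, $0\le\gamma\le1$. For $m$ between a power of $n$ and $n$, we find the smallest width of an honest uniform band, up to logarithmic factors, for independent and for arbitrarily dependent samples. Dependence adds the term $(nm)^{-\beta/\{2(2\alpha+\beta+1-\sigma)\}}$, where $\sigma=\max\{2\gamma-1,0\}$. This term never dominates at $\gamma=1$, the value assumed by Kato and Sasaki. For every $\gamma<1$ it dominates by a power of $n$ for suitable $\alpha$, $\beta$ and $m$. A band that guards against dependence incurs this worst-case cost even on independent samples.
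\end{abstract}

\maketitle

\section{Introduction}

This paper is about the errors-in-variables (EIV) regression model
\begin{equation}
Y=g(X)+\epsilon,\quad W=X+U,\quad \Ep[\epsilon\mid X,U]=0. \label{eq: model}
\end{equation}
All variables are scalar, the error $U$ is independent of the latent predictor $X$, and the law of $U$ is unknown. The data consist of $n$ independent copies of $(Y,W)$ and of $m$ independent copies $\eta_1,\dots,\eta_m$ of $U$. \citet{KaSa19} construct uniform confidence bands for $g$ from such data. A notable feature of their theorem is that it places no restriction on the dependence \emph{between} the two samples. They also assume that the characteristic function $\varphi_U$ of the error has order $|t|^{-\alpha}$ and satisfies
\begin{equation}
|\varphi_U'(t)|\le C|t|^{-\alpha-\gamma},\quad |t|\ge1, \label{eq: derivative}
\end{equation}
with $\gamma=1$.

These two features look unrelated. The first seems to come for free, since products of errors from the two samples can be bounded by the Cauchy--Schwarz inequality. The second seems technical, and one would like to weaken it: a Laplace error with a nonzero mean satisfies (\ref{eq: derivative}) with $\gamma=0$ but with no positive $\gamma$.

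We show that the two features are linked. Suppose that $f_X$ and $gf_X$ have H\"older smoothness $\beta>1/2$, where $f_X$ is the density of $X$, and that $\alpha>1$ and $0\le\gamma\le1$. Put $\sigma=(2\gamma-1)\vee0$ and
\begin{equation}
d_1=2\alpha+2\beta+1,\quad
d_2=\max\Big\{2\beta,\ \frac{2\beta(2\alpha+\sigma)}{2\beta+\sigma},\ 2\alpha-\sigma\Big\},\quad
d_3=2(2\alpha+\beta+1-\sigma). \label{eq: d}
\end{equation}
Under the moment and tail conditions of Assumption \ref{as: main}, and for $m$ between a power of $n$ and $n$, we prove that the minimax sup-norm error and the smallest width of an honest band are, up to powers of $\log n$,
\begin{equation}
\rho_n^{\ind}=n^{-\beta/d_1}+m^{-\beta/d_2}
\qquad\text{and}\qquad
\rho_n^{\dep}=n^{-\beta/d_1}+m^{-\beta/d_2}+(nm)^{-\beta/d_3} \label{eq: rates}
\end{equation}
for independent and for arbitrarily dependent samples, respectively.

Our main contribution is the lower bound of order $(nm)^{-\beta/d_3}$. It has three consequences. First, dependence between two samples, each of which is exactly i.i.d., can slow the minimax rate by a power of $n$. For $\gamma\le1/2$, this happens for some growth rate of $m$ if and only if $\beta<\alpha+1/2$. Second, $\gamma=1$ is the only value in $[0,1]$ at which dependence costs no power of $n$ for all $\alpha$, $\beta$ and $m$. In this sense the exponent assumed by \citet{KaSa19} cannot be lowered. Third, no band can adapt to independence. A band that is honest under all forms of dependence has worst-case width at least $\rho_n^{\dep}$, up to logarithms, even over laws under which the samples are independent.

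The proof rests on a coupling theorem that is not specific to deconvolution. It shows that correlation between the \emph{parameters} of two populations can be imitated by correlation between their \emph{sampling errors}. As a second application, we show that root-$n$ estimation of the inner product of two densities is impossible below smoothness $1/2$ when the samples may be dependent, whereas $1/4$ suffices when they are independent.

\subsection{Related Literature}

For a known error law, optimal rates go back to \citet{Fa91} for densities and to \citet{FaTr93} for regression. For densities, \citet{LoNi11} treat the sup-norm loss and \citet{BiDuHoMu07} construct bands. \citet{Ne97} identifies the effect of an error sample of size $m$ on the $L^2$ risk; see also \citet{CoLa11}. Bands with an estimated error law are due to \citet{KaSa18} for densities and \citet{KaSa19} for regression. Recent work includes bands under Gaussian errors \citep{GuDe26} and convergence rates for data fusion \citep{ZhLiWa26}.

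Besides \citet{KaSa19}, two papers are especially close to our question. \citet{Jo09} bounds Sobolev-norm risks in density deconvolution without requiring the samples to be independent, and gives matching lower bounds for independent samples. \citet{DaReTr16} obtain the same kind of agreement for quantiles under local smoothness and (\ref{eq: derivative}) with $\gamma=1$, where the rates depend on $n\wedge m$. In both settings, therefore, dependence has no effect on the rate. We are not aware of an earlier deconvolution lower bound that uses dependence between the samples.

Several ideas in the proofs come from elsewhere. Testing two mixtures over many small cells is the usual route to lower bounds for quadratic and bilinear functionals \citep{BiMa95,RoTcLiVa09,Ts09}, and \citet{RoTcLiVa09} use correlated perturbations of two unknown functions. The bias caused by correlated estimation errors is the reason for cross-fitting \citep{NeRo18}; our result says that no method removes it when the dependence is unknown. Within a cell, our couplings have the product form of \citet{Sa66}, and we choose them by an integration by parts of the kind used by \citet{St86}. For the upper bound, we denoise the estimated operator before inverting it, in the spirit of \citet{HoRe08}. We treat the inverse as a random Fourier multiplier, as in \citet{DaReTr16}, and compute it by a geometric series with fresh data in each term, as in \citet{AgBuHa17}. The rate $\rho_n^{\ind}$ serves as our benchmark, and we derive it in full so that the comparison is self-contained.

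\subsection{Notations and Organization}

We write $L=\log n$ and $\|f\|_S=\sup_S|f|$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are Lebesgue norms. The Fourier transform is $\mF f(t)=\int e^{itx}f(x)dx$, and $*$ denotes convolution. For the integer $k$ with $k<\beta\le k+1$, the class $\Sigma(\beta,M)$ consists of the functions on $\R$ with $|f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^{\beta-k}$. The total variation distance $\TV$ is half the $L^1$ distance. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants of the model and on fixed auxiliary functions, and $a\sim b$ means $a\lesssim b\lesssim a$.

Section \ref{sec: methodology} describes the sampling schemes, the idea of the lower bound, and the bands. Section \ref{sec: main} states the results, Section \ref{sec: extension} treats inner products, and Section \ref{sec: conclusion} concludes. All proofs are in the Appendix.

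\section{Methodology}\label{sec: methodology}

\subsection{Two sampling schemes}

Let $\mP$ be a class of laws of $(Y,X,U)$ obeying (\ref{eq: model}), to be specified in Assumption \ref{as: main}. Let $\mE_n^{\dep}$ be the set of all joint laws of the data such that, for some member of $\mP$,
\[
(Y_1,W_1),\dots,(Y_n,W_n)\ \text{are i.i.d. copies of }(Y,W),\qquad
\eta_1,\dots,\eta_m\ \text{are i.i.d. copies of }U.
\]
This is the sampling scheme of \citet{KaSa19}. Let $\mE_n^{\ind}$ be the subset on which the two samples are independent of each other. The symbol $\star$ stands for either $\ind$ or $\dep$.

Fix a compact interval $I$ of positive length. After translating $X$, we may assume that $0$ is an interior point of $I$. A band $\mC$ is a family of data-dependent intervals $\mC(x)$, $x\in I$, and its width $|\mC|$ is the supremum of their lengths. It is \emph{honest over $\mE_n^\star$ at level $1-\tau$} if
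\[
\liminf_{n\to\infty}\ \inf_{\Pr\in\mE_n^\star}\Pr\{g(x)\in\mC(x)\ \forall x\in I\}\ge1-\tau.
\]

\subsection{Motivation for the lower bound}

The following heuristic explains the exponent $d_3$. It is not used in the proofs.

Cut the line into cells of length $1/T$. The main sample estimates a local coefficient $a_k$ of the signal with standard error $T^{\alpha+1/2}n^{-1/2}$. The error sample estimates a local coefficient $\theta_k$ of the relative perturbation of the error law with standard error $T^{\alpha-1/2}m^{-1/2}$. Undoing the convolution at a given point produces a term $\sum_ka_k\theta_k$, in which each cell of the signal is paired with its mirror image in the error law.

Suppose that the coefficients vary irregularly with $k$. The data then reveal the covariance, across cells, between the estimates of $a_k$ and of $\theta_k$. With independent samples, this is the covariance of the coefficients themselves. With dependent samples, it also contains the covariance of the sampling errors, which can be as large as $T^{2\alpha}/\sqrt{nm}$ in each cell. Condition (\ref{eq: derivative}) allows a perturbation with random signs and total mass of order one to occupy about $T^{1-\sigma}$ cells of a bounded interval. The resulting ambiguity is $T^{2\alpha+1-\sigma}/\sqrt{nm}$. It reaches the size $T^{-\beta}$ of the signal at $T=(nm)^{1/d_3}$.

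\subsection{Construction of confidence bands}\label{sec: construction}

Let $\chi$ be a smooth even function that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\chi_1=\chi$ and $\chi_T(t)=\chi(t/T)-\chi(2t/T)$ for $T=2,4,8,\dots$. The function $\chi_T$ is supported in the interior of
\[
\mD_1=[-2,2],\qquad \mD_T=\{t:T/8\le|t|\le2T\}\quad(T\ge2).
\]
Let $w(u)=\int e^{iuz}\kappa(z)dz$, where $\kappa$ is a smooth even probability density supported in $[-1,1]$. Let $H$ be the largest power of two with $H^{-\beta}\ge L^4\rho_n^\star$. For $T=1,2,4,\dots,H$, set
\[
r_T=1\wedge\{LT^{-\sigma}(H/T)^{2\beta}\},\qquad
w_T(u)=\begin{cases}w(u/r_T)&\text{if }r_T<1,\\ 1&\text{if }r_T=1.\end{cases}
\]
For $\gamma\le1/2$, all the weights $w_T$ equal one.

Let $J=\lceil3L\rceil$. Take disjoint groups $\mathcal G_0,\dots,\mathcal G_J\subset\{1,\dots,m\}$ of size $m'=\lfloor m/(J+1)\rfloor$, and define
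\[
\hat\varphi_{T,j}(t)=\frac1{m'}\sum_{l\in\mathcal G_j}w_T(\eta_l)e^{it\eta_l}.
\]
We estimate $1/\varphi_U$ on $\mD_T$ by the last term $\Gamma_{T,J}$ of the recursion
\[
\Gamma_{T,0}=0,\qquad
\Gamma_{T,j}=\Gamma_{T,j-1}+\frac{1-\hat\varphi_{T,j}\Gamma_{T,j-1}}{\hat\varphi_{T,0}},\quad j=1,\dots,J,
\]
with $\Gamma_{T,J}=0$ if $\hat\varphi_{T,0}$ has a zero in $\mD_T$. Finally, let
\[
\hat\mu=\sum_{T\le H}\mF^{-1}[\chi_T\Gamma_{T,J}\hat\psi],\qquad \hat\psi(t)=\frac1n\sum_{l=1}^nY_le^{itW_l}.
\]
Define $\hat f_X$ in the same way with $Y_l$ replaced by $1$, and put $\hat g^\star=\hat\mu/\hat f_X$, with the value zero where $\hat f_X=0$. The band is
\begin{equation}
\hat\mC^\star(x)=[\hat g^\star(x)-L^6\rho_n^\star,\ \hat g^\star(x)+L^6\rho_n^\star],\quad x\in I. \label{eq: band}
\end{equation}

\subsection{Examples}

\begin{example}[Shifted errors]
Laplace errors centered at zero and gamma errors satisfy (\ref{eq: derivative}) with $\gamma=1$. Adding a constant $c\ne0$ multiplies $\varphi_U$ by $e^{ict}$, after which $|\varphi_U'(t)|\sim|t|^{-\alpha}$ for large $|t|$. Thus a biased Laplace error, or a gamma error recentered to have mean zero, requires $\gamma=0$.
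\end{example}

\begin{example}[Known links between the samples]
With repeated measurements, the triples $(Y_l,W_l,\eta_l)$ are independent across $l$. Splitting the indices in half gives two independent samples, so $\rho_n^{\ind}$ is attainable up to logarithms. The extra term in $\rho_n^{\dep}$ is the cost of assuming no such structure.
\end{example}

\section{Main results}\label{sec: main}

Fix $\alpha>1$, $\beta>1/2$, $\gamma\in[0,1]$ and $M>1$. Throughout this section, $m=m_n$ satisfies $n^{c_*}\le m\le n$ for some fixed $c_*>0$. At $m=n$, both rates in (\ref{eq: rates}) already have the known-error order $n^{-\beta/d_1}$.

\begin{assumption}\label{as: main}
The class $\mP$ consists of all laws obeying (\ref{eq: model}) under which $X$ and $U$ have densities and the following conditions hold.
\begin{enumerate}
\item[(i)] $\Ep[Y^4]\le M$ and $\Ep[1+Y^2\mid W=\cdot\,]f_W\le M$.
\item[(ii)] The functions $f_X$ and $gf_X$ belong to $\Sigma(\beta,M)$ and are bounded by $M$ in absolute value, and $f_X\ge1/M$ on $I$.
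\item[(iii)] For all $t\in\R$,
\[
M^{-1}(1+|t|)^{-\alpha}\le|\varphi_U(t)|\le M(1+|t|)^{-\alpha},\qquad |\varphi_U'(t)|\le M(1+|t|)^{-\alpha-\gamma}.
\]
\item[(iv)] $f_U(u)\le M(1+|u|)^{-4}$ for all $u\in\R$.
\end{enumerate}
\end{assumption}

For $\gamma=1$, Conditions (i)--(iii) are uniform versions of conditions implied by Assumption 3.1 of \citet{KaSa19}. The restriction $\alpha>1$ and the tail bound (iv) are additional; that paper needs only $\alpha>0$ and $\Ep|U|<\infty$. Both of its simulated error laws meet our restrictions.

\begin{theorem}[Lower bounds]\label{thm: lower}
Let $\mP$ be as in Assumption \ref{as: main}, with $M\ge M_0$ for a constant $M_0$ depending only on $\alpha$, $\beta$ and $I$. For $\star\in\{\ind,\dep\}$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{\Pr\in\mE_n^\star}\Pr\big\{\|\tilde g-g\|_I\ge L^{-2\beta-2}\rho_n^\star\big\}\ge\frac12,
\]
where the infimum is over all estimators. Moreover, every band that is honest over $\mE_n^\star$ at level $1-\tau$, with $\tau<1/2$, satisfies
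\begin{equation}
\liminf_{n\to\infty}\ \sup_{\Pr\in\mE_n^{\ind}}\Pr\big\{|\mC|\ge L^{-2\beta-2}\rho_n^\star\big\}\ge1-2\tau. \label{eq: no adaptation}
\end{equation}
\end{theorem}

The supremum in (\ref{eq: no adaptation}) runs over independent samples even when $\star=\dep$. The next theorem shows that the exponents in Theorem \ref{thm: lower} are exact.

\begin{theorem}[Attainability]\label{thm: upper}
Let $\mP$ be as in Assumption \ref{as: main}. For $\star\in\{\ind,\dep\}$,
\[
\sup_{\Pr\in\mE_n^\star}\Pr\big\{\|\hat g^\star-g\|_I>L^6\rho_n^\star\big\}\to0.
\]
In particular, the band (\ref{eq: band}) is honest over $\mE_n^\star$ at every level.
\end{theorem}

\begin{corollary}[When dependence is costly]\label{cor: gap}
If $d_2\ge2\alpha+1-2\sigma$, then $\rho_n^{\dep}\le2\rho_n^{\ind}$ for all $n$ and $m$. If $d_2<2\alpha+1-2\sigma$, then the interval
\begin{equation}
\frac{d_2}{d_3-d_2}<\zeta<\frac{2\alpha+1-2\sigma}{d_1} \label{eq: window}
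\end{equation}
is nonempty, and for $m\sim n^\zeta$ the ratio $\rho_n^{\dep}/\rho_n^{\ind}$ grows like a positive power of $n$ exactly when $\zeta$ lies in it. This second case
\begin{enumerate}
\item[(a)] never occurs if $\gamma=1$;
\item[(b)] occurs for every $\gamma<1$ if $\beta\le(2\alpha-1)/4$;
\item[(c)] occurs for $\gamma\le1/2$ if and only if $\beta<\alpha+1/2$.
\end{enumerate}
\end{corollary}

\begin{remark}[Size of the error sample]
Ignore logarithms. The known-error width $n^{-\beta/d_1}$ is attainable from independent samples if and only if $m\gtrsim n^{d_2/d_1}$. Under arbitrary dependence one needs, in addition, $m\gtrsim n^{(2\alpha+1-2\sigma)/d_1}$. For $\alpha=2$ and $\beta=1$, the thresholds are as follows.
\[
\begin{array}{c|cc}
&\text{independent}&\text{arbitrarily dependent}\\ \hline
\gamma=1&n^{10/21}&n^{10/21}\\
\gamma\le1/2&n^{4/7}&n^{5/7}
\end{array}
\]
At the corresponding bandwidth, Assumption 3.1 (vii) of \citet{KaSa19} asks for $m\gg n^{6/7}$. Their band has asymptotically exact coverage at a fixed law, while (\ref{eq: band}) is conservative and uses $\alpha$, $\beta$ and $\gamma$.
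\end{remark}

\begin{remark}[Least favorable laws]
The lower bound uses binary responses and error densities close to the one with characteristic function $(1+t^2)^{-\alpha/2}$, which is the Laplace density when $\alpha=2$. The hypotheses that produce the term $(nm)^{-\beta/d_3}$ are separated at the single point $x=0$. In the range (\ref{eq: window}), the bound therefore also applies to confidence intervals for $g(0)$.
\end{remark}

We now state the coupling theorem behind Theorem \ref{thm: lower}. Let $P$ and $Q$ be probability measures on two measurable spaces, and let $k$ run over a set of $R$ indices. Let $(A_k)$ be disjoint sets in the first space and $(B_k)$ disjoint sets in the second. Let $u_k$ and $v_k$ be real functions that vanish outside $A_k$ and $B_k$, respectively, and satisfy
\[
\int u_kdP=\int v_kdQ=0,\qquad |u_k|\le b_1\le\frac12,\qquad |v_k|\le b_2\le\frac12.
\]
For $a,\theta\in[-1,1]^R$, define
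\begin{equation}
dP_a=\Big(1+\sum_ka_ku_k\Big)dP,\qquad dQ_\theta=\Big(1+\sum_k\theta_kv_k\Big)dQ. \label{eq: cells}
\end{equation}
We use two priors, $\Pi_0$ and $\Pi_1$. Under both, the pairs $(a_k,\theta_k)$ are i.i.d., $a_k$ is uniform on $[-1,1]$, and $\theta_k\in\{-1,1\}$. They differ in that
\[
\Ep_{\Pi_0}[\theta_k\mid a_k]=0,\qquad \Ep_{\Pi_1}[\theta_k\mid a_k]=a_k.
\]

\begin{theorem}[Dependent samples imitate dependent parameters]\label{thm: coupling}
Suppose that $nP(A_k)\le N_1$ and $mQ(B_k)\le N_2$ for all $k$, and let $1\le\ell\le N_1\wedge N_2$. Put $s_i=12b_i\sqrt{N_i\ell}$ for $i=1,2$, and assume that $s_2\le1/2$ and $s_1s_2\le1/4$. Then there are probability measures $\mathbb C_{a,\theta}$, for $a\in[-1,1]^R$ and $\theta\in\{-1,1\}^R$, whose marginals are exactly $P_a^{n}$ and $Q_\theta^{m}$ and which satisfy
\[
\TV\Big(\int\mathbb C_{a,\theta}\,d\Pi_0,\ \int P_a^{n}\otimes Q_\theta^{m}\,d\Pi_1\Big)\le3Re^{-\ell}.
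\]
\end{theorem}

The quantities $s_1$ and $s_2$ are signal-to-noise ratios in a single cell, up to the factor $\sqrt\ell$. Two points matter for the application. The number of cells enters only through the need to take $\ell$ somewhat larger than $\log R$, so evidence does not accumulate across cells. Also, $s_1$ may be large, so the first sample may determine every $a_k$ accurately.

\section{Extension to inner products}\label{sec: extension}

Let $f_1$ and $f_2$ be densities on $[0,1]$ that are bounded by $2$ and satisfy $|f_i(x)-f_i(y)|\le|x-y|^\beta$. In this section only, $0<\beta<1/2$. We observe an i.i.d. sample of size $n$ from each density and wish to estimate $\Psi=\int f_1f_2$. With independent samples, the rate $n^{-1/2}+n^{-4\beta/(4\beta+1)}$ familiar from quadratic functionals \citep{BiRi88} is attainable, so $\beta\ge1/4$ gives root-$n$ estimation.

\begin{theorem}\label{thm: inner}
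Let $0<\beta<1/2$, and let the two samples be arbitrarily dependent. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup\ \Pr\big\{|\tilde\Psi-\Psi|\ge c(nL^2)^{-2\beta/(2\beta+1)}\big\}\ge\frac12,
\]
where the supremum is over the densities and the couplings of the samples. Conversely, the inner product of two histograms has mean absolute error $O(n^{-2\beta/(2\beta+1)})$, uniformly over the same set.
\end{theorem}

Thus the rate obtained by plugging in two optimally smoothed density estimators, which can be improved under independence, is optimal up to logarithms under unknown dependence.

\section{Conclusion}\label{sec: conclusion}

Under Assumption \ref{as: main}, we have found the minimax exponents for estimation and for honest bands in EIV regression, with and without independence between the main sample and the error sample. The exponents always agree when $\varphi_U'$ decays one full power faster than $\varphi_U$. Under any smaller gain they differ for some smoothness indices and sample sizes. We have not determined the exact logarithmic factors. The case $\alpha\le1$, heavier error tails, and adaptation to unknown smoothness are also not covered.

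\appendix

\section{Proofs}

Except in the proof of Theorem \ref{thm: coupling}, $n$ is taken sufficiently large.

\subsection{Technical tools}

\begin{lemma}[Reduction to testing]\label{lem: testing}
For $i=0,1$, let $\mathbb P_i$ be a mixture of laws of the data. Suppose that $\TV(\mathbb P_0,\mathbb P_1)\to0$, and that the mixing distributions give mass $1-o(1)$ to $\mE_n^\star$ for $i=0$ and to $\mE_n^{\ind}$ for $i=1$. Suppose also that, for some $x_n\in I$ and sets $J_0,J_1\subset\R$ at distance at least $D_n$, the $i$-th mixing distribution gives mass $1-o(1)$ to $\{g(x_n)\in J_i\}$. Then both conclusions of Theorem \ref{thm: lower} hold with $D_n/2$ in place of $L^{-2\beta-2}\rho_n^\star$.
\end{lemma}

\begin{proof}
Given $\tilde g$, consider the test that selects the set $J_i$ nearer to $\tilde g(x_n)$. Its two error probabilities add up to at least $1-o(1)$. If $g(x_n)\in J_i$ and the test selects the other set, then $|\tilde g(x_n)-g(x_n)|\ge D_n/2$. This proves the first conclusion.

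For an honest band, $\mC(x_n)$ meets $J_i$ with $\mathbb P_i$-probability at least $1-\tau-o(1)$. Hence it meets both sets with $\mathbb P_1$-probability at least $1-2\tau-o(1)$, which proves the second.
\end{proof}

\begin{lemma}[Uniform Bernstein bound]\label{lem: bernstein}
Let $h_1,\dots,h_k$, $k\le n$, be i.i.d. complex random functions on $S\subset[-n^4,n^4]$. Suppose that $|h_1|\le b$, that $\Ep|h_1(x)|^2\le s^2$ for all $x$, and that $h_1$ has Lipschitz constant at most $nb$. Then, with probability at least $1-1/n$,
\[
\Big\|\frac1k\sum_{l=1}^k(h_l-\Ep h_l)\Big\|_S\lesssim s\sqrt{L/k}+bL/k.
\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality to the real and imaginary parts at the $O(n^6)$ points of an $n^{-2}$-net of $S$. The discretization error is at most $2b/n$.
\end{proof}

We also use three classical facts about $\Theta(t)=\sum_{k=R}^{2R-1}\theta_ke^{ikt}$.
\begin{itemize}
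\item Bernstein's inequality for trigonometric polynomials gives $\|\Theta'\|_\R\le2R\|\Theta\|_\R$.
\item If $R$ is a power of two, there are signs $\theta_k\in\{-1,1\}$, the Rudin--Shapiro signs, with $\|\Theta\|_\R\le\sqrt{2R}$ \citep{Ru59}.
\item For independent fair signs, $\Pr\{\|\Theta\|_\R>C\sqrt{R\log R}\}\to0$ as $R\to\infty$, where $C$ is universal. This is the Salem--Zygmund inequality \citep[Chapter 6]{Ka85}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm: coupling}}

\textbf{Step 1} (Conditioning on the cells). Label each observation by the cell $A_k$ or $B_k$ that contains it, with one more label for observations outside all cells. Since $u_k$ and $v_k$ integrate to zero, the law of the labels under $P_a^n\otimes Q_\theta^m$ does not depend on $(a,\theta)$. We give the labels this same law under $\mathbb C_{a,\theta}$.

Call the labels good if every $A_k$ contains at most $3N_1$ observations and every $B_k$ at most $3N_2$. A binomial variable with mean at most $N$ exceeds $3N$ with probability at most $e^{(e-1)N-3N}\le e^{-N}$. So the labels are good except with probability $2Re^{-\ell}$. For labels that are not good, let $\mathbb C_{a,\theta}$ have the same conditional law as $P_a^n\otimes Q_\theta^m$.

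From now on, condition on good labels, and take densities with respect to the conditional law under $P^n\otimes Q^m$. The observations are conditionally independent, and $P_a^n\otimes Q_\theta^m$ has density $\prod_kp_k(a_k)q_k(\theta_k)$. Here $p_k(a_k)$ is the product of $1+a_ku_k$ over the observations in $A_k$, and $q_k(\theta_k)$ is the product of $1+\theta_kv_k$ over those in $B_k$. We treat one $k$ at a time and drop it from the notation.

\textbf{Step 2} (An exact identity). For $\theta=\pm1$, write $q(\theta)=\bar q+\theta\dot q$. Integration by parts gives
\[
\int_{-1}^1a\,p(a)\,da=\int_{-1}^1\frac{1-a^2}{2}\,p'(a)\,da.
\]
Therefore, at every value of the observations,
\begin{equation}
\Ep_{\Pi_1}[p(a)q(\theta)]=\bar q\,\Ep[p(a)]+\dot q\,\Ep[a\,p(a)]
=\Ep_{\Pi_0}\big[p(a)q(\theta)(1+S_1S_2)\big], \label{eq: identity}
\end{equation}
where
\[
S_1=\frac{1-a^2}{2}\,\frac{p'(a)}{p(a)},\qquad
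S_2=\frac{\dot q}{q(\theta)}=\frac\theta2\Big(1-\frac{q(-\theta)}{q(\theta)}\Big).
\]
Under the density $p(a)q(\theta)$, the variables $S_1$ and $S_2$ are independent and centered. Thus $p(a)q(\theta)(1+S_1S_2)$ has the required marginals. It may be negative, so we truncate.

\textbf{Step 3} (Tails). In Steps 3 and 4, probabilities and expectations refer to the density $p(a)q(\theta)$ with $(a,\theta)$ fixed. We claim that
\begin{equation}
\Ep[S_i^2]\le s_i^2/2,\qquad \Pr\{|S_i|>s_i\}\le2e^{-2\ell},\qquad i=1,2. \label{eq: tails}
\end{equation}
The variable $S_1$ is a sum of at most $3N_1$ independent centered terms $\frac{1-a^2}{2}\frac{u}{1+au}$, each bounded by $b_1$. Hoeffding's inequality gives (\ref{eq: tails}) for $i=1$.

For one observation in $B$, the $\chi^2$ divergence between its laws under $-\theta$ and $\theta$ is at most $8b_2^2$. Since $s_2\le1/2$, we have $24N_2b_2^2\le b_2\sqrt{N_2}\le s_2/12$. It follows that
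\[
\Ep[S_2^2]\le\tfrac14\big(e^{24N_2b_2^2}-1\big)\le12N_2b_2^2\le s_2^2/2.
\]
Next, $Z=\log\{q(-\theta)/q(\theta)\}$ is a sum of at most $3N_2$ independent terms bounded by $3b_2$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so $|\Ep Z|\le24N_2b_2^2\le s_2/12$. By Hoeffding's inequality,
\[
\Pr\{|Z|>s_2\}\le2\exp\Big(-\frac{121\,b_2^2N_2\ell}{54\,N_2b_2^2}\Big)\le2e^{-2\ell}.
\]
If $|Z|\le s_2$, then $|S_2|=|1-e^Z|/2\le s_2$. This proves (\ref{eq: tails}).

\textbf{Step 4} (The coupling). Let $\bar S_i=S_i1\{|S_i|\le s_i\}-\Ep[S_i1\{|S_i|\le s_i\}]$. Then $|\bar S_1\bar S_2|\le4s_1s_2\le1$. Hence
\[
p(a)q(\theta)(1+\bar S_1\bar S_2)
\]
is a probability density with marginals $p(a)$ and $q(\theta)$. Define the conditional density of $\mathbb C_{a,\theta}$ as the product of these densities over $k$. The marginals of $\mathbb C_{a,\theta}$ are then exactly $P_a^n$ and $Q_\theta^m$.

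By (\ref{eq: tails}) and the Cauchy--Schwarz inequality, $\Ep|S_i-\bar S_i|\le2\Ep[|S_i|1\{|S_i|>s_i\}]\le2s_ie^{-\ell}$. Consequently,
\[
\Ep|S_1S_2-\bar S_1\bar S_2|\le\Ep|S_1-\bar S_1|\,\Ep|\bar S_2|+\Ep|S_1|\,\Ep|S_2-\bar S_2|\le6s_1s_2e^{-\ell}\le2e^{-\ell}.
\]
In view of (\ref{eq: identity}), the two mixtures for cell $k$ are within total variation distance $e^{-\ell}$. Both priors are products, so, given the labels, both mixtures are products over $k$. Their conditional distance is thus at most $Re^{-\ell}$. Adding the probability that the labels are not good proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm: lower}}

We first build a family of EIV models whose observable laws have the form (\ref{eq: cells}).

Let $f_*(x)=1/\{\pi(1+x^2)\}$. Let $f_0$ be the density of the difference of two independent gamma variables with shape $\alpha/2$ and unit scale, so that $\mF f_0(t)=(1+t^2)^{-\alpha/2}$. It is even, positive, continuous and bounded, and it decays exponentially.

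Let $\Phi$ be the fourth derivative of a nonzero smooth real function with compact support in $(0,1)$. For $T\ge1$, define the real function $\Phi_T$ by $\mF\Phi_T(t)=(T^{-2}+t^2)^{\alpha/2}\mF\Phi(t)$. Taking Fourier transforms shows that
\begin{equation}
f_0*\Phi_T(\pm T\cdot{}-k)=T^{-\alpha}\Phi(\pm T\cdot{}-k),\qquad \int\Phi_T=0. \label{eq: bump}
\end{equation}
On $[-1,1]$, the $j$-th derivative of $(T^{-2}+t^2)^{\alpha/2}$ is $O(|t|^{-j})$ uniformly in $T$, while $\mF\Phi$ has a zero of order at least four at the origin. So $\mF\Phi_T$ and its first four derivatives are bounded and rapidly decreasing, uniformly in $T$. It follows that
\begin{equation}
|\Phi_T^{(j)}(x)|\le C_j(1+|x|)^{-4},\quad j=0,1,2,\dots. \label{eq: decay}
\end{equation}
In particular, $c_T(k)=\int\Phi_T(x)\Phi_T(x-k)dx$ satisfies $|c_T(k)|\lesssim(1+|k|)^{-4}$.

There is also $c_0>0$ such that, for all $T\ge1$ and all finite real sequences $(a_k)$,
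\begin{equation}
\sum_{k,l}a_ka_lc_T(k-l)\ge c_0\sum_ka_k^2. \label{eq: riesz}
\end{equation}
To see this, put $F=\sum_ka_k\Phi(\cdot-k)$. The left side is at least $(2\pi)^{-1}\int|t|^{2\alpha}|\mF F|^2$. By H\"older's inequality, this is at least $\|F'\|_2^{2\alpha}/\|F\|_2^{2\alpha-2}$. The translates of $\Phi$ have disjoint supports, so the last ratio is a positive constant times $\sum_ka_k^2$.

Let $R$ be an integer with $1\le R\le T$, let $\mK=\{R,\dots,2R-1\}$, and let $\delta>0$ be a small constant. For $a,\theta\in[-1,1]^{\mK}$, put
\[
\mu_a(x)=\delta T^{-\beta}\sum_{k\in\mK}a_k\Phi_T(-Tx-k),\qquad
\nu(x)=\frac{\delta T}{R}\sum_{k\in\mK}\theta_k\Phi_T(Tx-k),\qquad
\omega=\sum_{j\ge1}(-\nu)^{*j},
\]
and define
\begin{equation}
f_U=f_0+f_0*\nu,\qquad f_X=f_*+f_**\omega,\qquad gf_X=\mu_a+\mu_a*\omega. \label{eq: family}
\end{equation}
Let $X$ and $U$ be independent with these densities, and let $Y\in\{-1,1\}$ have conditional mean $g(X)$ given $(X,U)$. Call $\theta$ \emph{admissible} if $\|\Theta\|_\R\le T^{(1-\sigma)/2}$. Finally, set
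\[
\lambda=\max_k|\theta_k|,\qquad \Lambda(a,\theta)=\frac1R\sum_{k,l\in\mK}a_k\theta_lc_T(k-l).
\]

\begin{lemma}\label{lem: family}
There are constants $\delta$, $T_0$ and $M_0$, depending only on $\alpha$, $\beta$ and $I$, such that the following hold for $T\ge T_0$ and $1\le R\le T$.
\begin{enumerate}
\item[(i)] The construction (\ref{eq: family}) defines a law obeying (\ref{eq: model}). It belongs to $\mP$ if $\theta$ is admissible and $M\ge M_0$.
\item[(ii)] The laws of $(Y,W)$ and $U$ have the forms $P_a$ and $Q_\theta$ in (\ref{eq: cells}), with $b_1\sim T^{-\alpha-\beta}$, $b_2\sim T^{1-\alpha}/R$, and $P(A_k)\vee Q(B_k)\lesssim1/T$.
\item[(iii)] We have $g(0)=\pi\mu_a(0)-\pi\delta^2T^{-\beta}\{\Lambda(a,\theta)+e(a,\theta)\}$, where $|e(a,\theta)|\le c_0\lambda/10$ and $|\mu_a(0)|\lesssim T^{-\beta}R^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, implicit constants do not depend on $\delta$ or $M$.

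(i). The norm $\int(1+|x|)^2|f(x)|dx$ is submultiplicative under convolution. By (\ref{eq: decay}) and $k/T\le2$, the norm of $\nu$ is $O(\delta\lambda)$. For small $\delta$, the series for $\omega$ therefore converges, and its norm is $O(\delta\lambda)$ as well. Moreover,
\begin{equation}
(1+\mF\nu)(1+\mF\omega)=1,\qquad \int\nu=\int\omega=0. \label{eq: inverse}
\end{equation}
We have $f_*(x-y)\le2(1+|y|)^2f_*(x)$, and (\ref{eq: decay}) gives $|\mu_a|\lesssim\delta T^{-\beta}f_*$. Hence, for small $\delta$, the function $f_X$ is a density with $f_*/2\le f_X\le2f_*$, and $|g|\le1/2$.

Also $\|\mu_a^{(j)}\|_\R\le C_j'\delta T^{j-\beta}$ for every $j$, so $\mu_a\in\Sigma(\beta,C\delta)$. Convolution with $\omega$ multiplies H\"older constants by at most $\|\omega\|_1$. This proves Condition (ii) of Assumption \ref{as: main}. Condition (i) follows from $|Y|=1$ and the boundedness of $f_X$.

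By (\ref{eq: bump}),
\begin{equation}
f_U(u)=f_0(u)+\frac{\delta T^{1-\alpha}}{R}\sum_{k\in\mK}\theta_k\Phi(Tu-k). \label{eq: fU}
\end{equation}
The perturbation is supported in $[0,2]$ and is $O(\delta)$ because $\alpha>1$. So $f_U$ is a density between $f_0/2$ and $2f_0$, and Condition (iv) holds.

For Condition (iii), note that $\varphi_U=(1+\mF\nu)\mF f_0$ with $|\mF\nu|\le1/2$, and that $\mF\nu(t)=\delta R^{-1}\mF\Phi_T(t/T)\Theta(t/T)$. Since $(1-\sigma)/2\le1-\gamma$, an admissible $\theta$ gives
\[
|(\mF\nu)'(t)|\lesssim\frac{\|\Theta\|_\R}{T+|t|}\le\frac{T^{1-\gamma}}{T+|t|}\le(1+|t|)^{-\gamma}.
\]
Condition (iii) follows.

(ii). By (\ref{eq: inverse}), $f_W=f_**f_0$ and $(gf_X)*f_U=\mu_a*f_0$, whatever the value of $\theta$. By (\ref{eq: bump}), the density of $(Y,W)$ at $(y,x)\in\{-1,1\}\times\R$ is therefore
\[
\frac12\Big\{f_W(x)+y\,\delta T^{-\alpha-\beta}\sum_{k\in\mK}a_k\Phi(-Tx-k)\Big\}.
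\]
Take $P$ and $Q$ to be the laws at $a=0$ and $\theta=0$, and let $B_k=(k/T,(k+1)/T)$ and $A_k=\{-1,1\}\times(-B_k)$. The functions $f_W$ and $f_0$ are bounded, and bounded away from zero on $[-2,2]$. The claim follows from the last display and (\ref{eq: fU}).

(iii). A change of variables gives $(\mu_a*\nu)(0)=\delta^2T^{-\beta}\Lambda(a,\theta)$, and $|\Lambda(a,\theta)|\lesssim\lambda$. Since $\|\omega+\nu\|_1\lesssim\delta^2\lambda^2$,
\[
g(0)f_X(0)=\mu_a(0)-\delta^2T^{-\beta}\{\Lambda(a,\theta)+O(\delta\lambda)\}.
\]
From (\ref{eq: decay}) we get $|\mu_a(0)|\lesssim\delta T^{-\beta}R^{-3}$. Because $\int\Phi_T=0$ and $f_*$ is Lipschitz, $\|f_**\nu\|_\R\lesssim\delta\lambda/T$. The identity $\omega=-\nu-\nu*\omega$ then gives $f_X(0)=1/\pi+O(\delta\lambda/T)$. Thus the stated formula holds with $|e(a,\theta)|\lesssim\lambda(\delta+1/T)$. Choose $\delta$ small and $T_0$ large.
\end{proof}

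\begin{proof}[Proof of Theorem \ref{thm: lower}]
We give three pairs of hypotheses for Lemma \ref{lem: testing}. The first two use independent samples only.

\textbf{Step 1} (The main sample). Take $T=n^{1/d_1}$, $R=1$ and $\theta=0$, and compare $a=0$ with $a=1/L$. The error law is the same in both cases. The $\chi^2$ divergence for one pair $(Y,W)$ is $O(L^{-2}T^{-d_1})=o(1/n)$, so the total variation distance between the laws of the data tends to zero.

By (\ref{eq: decay}) and $c_T(0)\ge c_0$, there is a point $y_T=O(1)$ with $|\Phi_T(y_T)|\gtrsim1$. At $x_n=-(y_T+1)/T\in I$, the two regression functions differ by $D_n\gtrsim L^{-1}n^{-\beta/d_1}$.

\textbf{Step 2} (The error sample). Let $R$ be a power of two, let $a$ be the Rudin--Shapiro signs, and compare $\theta=0$ with $\theta=\lambda a$. The law of $(Y,W)$ is the same in both cases. The $\chi^2$ divergence for one $\eta$ is $O(\lambda^2T^{1-2\alpha}/R)$. By (\ref{eq: riesz}) and Lemma \ref{lem: family} (iii), the values of $g(0)$ differ by $D_n\gtrsim\lambda T^{-\beta}$.

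Consider the following choices, with $R$ rounded down to a power of two:
\[
\begin{array}{c|c|c|c}
T&R&L\lambda&\text{order of }L\lambda T^{-\beta}\\ \hline
T_0&1&m^{-1/2}&m^{-1/2}\\
m^{1/(2\alpha+\sigma)}&T&T^{-\sigma/2}&m^{-(2\beta+\sigma)/\{2(2\alpha+\sigma)\}}\\
m^{1/(2\alpha-\sigma)}&T^{1-\sigma}&1&m^{-\beta/(2\alpha-\sigma)}
\end{array}
\]
In each row, $\lambda\sqrt{2R}\le T^{(1-\sigma)/2}$, so $\theta$ is admissible. In each row we also have $m\lambda^2T^{1-2\alpha}/R=O(L^{-2})$, so the total variation distance tends to zero. The best row gives $D_n\gtrsim L^{-1}m^{-\beta/d_2}$.

Using the better of Steps 1 and 2 for each $n$, we obtain $D_n\gtrsim L^{-1}\rho_n^{\ind}$. This proves the theorem for $\star=\ind$.

\textbf{Step 3} (Dependence). Let $T=L^2(nm)^{1/d_3}$. If $T\ge n^{1/d_1}\wedge m^{1/d_2}$, then $\rho_n^{\dep}\lesssim L^{2\beta}\rho_n^{\ind}$, and Steps 1 and 2 suffice. So assume that
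\begin{equation}
n>T^{d_1},\qquad m>T^{d_2}\ge T^{2\alpha-\sigma}. \label{eq: case}
\end{equation}
Then $T^{d_3}>nm>T^{d_1+2\alpha-\sigma}=T^{d_3-(1-\sigma)}$, which forces $\sigma<1$. Since $T$ exceeds a power of $n$, the integer $R=\lfloor T^{1-\sigma}/L^2\rfloor$ tends to infinity.

We apply Theorem \ref{thm: coupling} with $\ell=L$, $N_1\sim n/T$ and $N_2\sim m/T$. By (\ref{eq: case}) and $\alpha>1$, both $N_1$ and $N_2$ exceed a power of $n$, and
\[
s_1\sim(LnT^{-d_1})^{1/2}\ge\sqrt L,\qquad
s_1s_2\sim\frac{L\sqrt{nm}}{RT^{2\alpha+\beta}}\sim L^3\sqrt{nm}\,T^{-d_3/2}=L^{3-d_3}\to0.
\]
Hence $s_2\to0$ as well, and the theorem applies. Put
\[
\mathbb P_0=\int\mathbb C_{a,\theta}\,d\Pi_0,\qquad \mathbb P_1=\int P_a^n\otimes Q_\theta^m\,d\Pi_1.
\]
Then $\TV(\mathbb P_0,\mathbb P_1)\le3R/n\to0$.

Under either prior, the $\theta_k$ are independent fair signs, and $\sqrt{R\log R}=o(T^{(1-\sigma)/2})$. So $\theta$ is admissible with probability tending to one. When it is, $\mathbb C_{a,\theta}\in\mE_n^{\dep}$ and $P_a^n\otimes Q_\theta^m\in\mE_n^{\ind}$.

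It remains to separate the values of $g(0)$. The mean of $\Lambda(a,\theta)$ is $0$ under $\Pi_0$ and $c_T(0)/3\ge c_0/3$ under $\Pi_1$. The diagonal terms of $\Lambda$ are independent. Two off-diagonal terms are uncorrelated unless they involve the same pair of indices. Since $\sum_kc_T(k)^2\lesssim1$, the variance of $\Lambda$ is $O(1/R)$ under both priors. By Lemma \ref{lem: family} (iii), with probability tending to one,
\[
-\frac{T^\beta g(0)}{\pi\delta^2}\le\frac{c_0}{8}\ \text{ under }\Pi_0,\qquad
-\frac{T^\beta g(0)}{\pi\delta^2}\ge\frac{c_0}{5}\ \text{ under }\Pi_1.
\]
Lemma \ref{lem: testing} thus applies with $D_n\sim T^{-\beta}$. By (\ref{eq: case}) and the definition of $T$, we have $T^{-\beta}\gtrsim L^{-2\beta}\rho_n^{\dep}$. This proves the theorem for $\star=\dep$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: upper}}

All bounds below are uniform over $\mP$ and over $T\in\{1,2,4,\dots,H\}$. Write $r=r_T$, and note that $1/T\le r\le1$. For $F\in C^1(\mD_T)$, define the submultiplicative norm
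\[
\|F\|_*=\|F\|_{\mD_T}+r^{-1}\|F'\|_{\mD_T}.
\]
Let $\tilde\chi_T$ be smooth, supported in $\mD_T$ and equal to one on the support of $\chi_T$, with $|\tilde\chi_T|\le1$ and $|\tilde\chi_T'|\lesssim1/T$. Put $K_F=\mF^{-1}[\tilde\chi_TF]$.

\begin{lemma}\label{lem: multiplier}
For every $A>0$, every $x\in\R$ and every bounded function $f$,
\begin{gather*}
\|K_F\|_1\lesssim\sqrt{rT}\,\|F\|_*,\qquad \int_{|u|>A}|K_F(u)|du\lesssim A^{-1/2}\sqrt{rT}\,\|F\|_*,\\
\int\frac{|(K_F*f)(x-u)|^2}{1+u^2/r^2}\,du\lesssim r\|F\|_*^2\|f\|_\R^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\varpi(u)=1+u^2/r^2$. By Plancherel's theorem, $2\pi\int|h|^2\varpi=\|\mF h\|_2^2+r^{-2}\|(\mF h)'\|_2^2$. Since $\|\tilde\chi_TF\|_*\lesssim\|F\|_*$, we get $\int|K_F|^2\varpi\lesssim T\|F\|_*^2$. The first two bounds follow by the Cauchy--Schwarz inequality.

The same identity and the product rule show that convolution with $K_F$ has norm $O(\|F\|_*)$ on $L^2(\varpi)$. By duality and the evenness of $\varpi$, it has the same norm on $L^2(1/\varpi)$. Apply this to a translate of $f$, and use $\int1/\varpi=\pi r$.
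\end{proof}

\begin{lemma}\label{lem: tuning}
Let $\Delta_T=T^\alpha\sqrt{r/m}$. Then $H\le m\wedge n^{1/4}$, and
\[
L^2\Delta_T\le L^{-3/2}(T/H)^\beta,\qquad T^\alpha\sqrt{TL/n}\le H^{-\beta}.
\]
If $\star=\dep$, then also $L^{5/2}T^{2\alpha+1}r/\sqrt{nm}\le H^{-\beta}$.
\end{lemma}

\begin{proof}
Each $d_i$ is at least $2\beta$, so the definition of $H$ gives $H^{d_1}\le nL^{-8}$ and $H^{d_2}\le mL^{-8}$. If $\star=\dep$, it also gives $H^{d_3}\le nmL^{-8}$. Since $d_1>4$ and $d_2>1$, the bound on $H$ and the second displayed bound follow.

We have $r\le L\bar r$, where $\bar r=1\wedge\{T^{-\sigma}(H/T)^{2\beta}\}$. As a function of real $T\in[1,H]$, $\bar r$ is a power of $T$ on each side of $T_*=H^{2\beta/(2\beta+\sigma)}$. So the maximum of $T^{2\alpha}\bar r(H/T)^{2\beta}$ is attained at $1$, $T_*$ or $H$. The values there are
\[
H^{2\beta},\qquad H^{2\beta(2\alpha+\sigma)/(2\beta+\sigma)},\qquad H^{2\alpha-\sigma},
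\]
all at most $H^{d_2}$. Hence $\Delta_T^2(H/T)^{2\beta}\le L^{-7}$, which is the first displayed bound.

For the last claim, it suffices to show that $T^{2\alpha+1}\bar r\le L^{-4}H^{-\beta}\sqrt{nm}$. If $2\beta+\sigma\le2\alpha+1$, the left side is largest at $T=H$, where it equals $H^{d_3/2-\beta}$. Otherwise it is largest at $T_*$, where it is at most
\[
H^{2\beta}\wedge H^{2\alpha+1}\le H^{\alpha+\beta+1/2}\le H^{(d_1+d_2)/2-\beta}.
\]
The required bound holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: upper}]
We work on the event that $\max_l|\eta_l|\le\sqrt m$ and $\max_l|Y_l|\le n^{1/3}$, whose complement has probability $O(m^{-1/2}+n^{-1/3})$. We also discard the exceptional events from $O(L^2)$ applications of Lemma \ref{lem: bernstein}. Their total probability tends to zero by the union bound, which needs no independence between the samples.

\textbf{Step 1} (Estimating $1/\varphi_U$). Put
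\[
p=T^\alpha\varphi_U,\qquad \bar p=T^\alpha\Ep[\hat\varphi_{T,0}],\qquad \xi_j=T^\alpha\hat\varphi_{T,j}-\bar p.
\]
On $\mD_T$ we have $|p|\sim1$ and $|p'|\lesssim T^{-\gamma}$. If $r=1$, then $\bar p=p$. If $r<1$, then $T>1$, $\sigma=2\gamma-1$, and $r\ge LT^{-\gamma}$. In that case $\bar p(t)=\int p(t+z/r)\kappa(z)dz$ involves only frequencies of order $T$, so
\begin{equation}
\|\bar p-p\|_*\lesssim T^{-\gamma}/r\le1/L. \label{eq: bias}
\end{equation}
In both cases, $\|p\|_*+\|\bar p\|_*+\|1/\bar p\|_*\lesssim1$.

By Condition (iv) and the rapid decay of $w$,
\begin{equation}
w_T^2(u)f_U(u)\lesssim(1+|u|/r)^{-4}. \label{eq: weight}
\end{equation}
So $w_T(\eta)e^{it\eta}$ and $(\eta/r)w_T(\eta)e^{it\eta}$ have second moments $O(r)$. If $r<1$, they are bounded by a constant. If $r=1$, we multiply them by $1\{|\eta|\le\sqrt m\}$, which changes their means by $O(1/m)$. In both cases the summands are $O(\sqrt{mr})$, because $mr\ge m/T\ge1$. Lemma \ref{lem: bernstein} with $k=m'\sim m/L$, together with Lemma \ref{lem: tuning}, gives
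\[
\max_{0\le j\le J}\|\xi_j\|_*\lesssim L^2\Delta_T\le L^{-3/2}.
\]

Let $q=1/(\bar p+\xi_0)$ and $G_j=T^{-\alpha}\Gamma_{T,j}$. Then $\|q\|_*\lesssim1$, and both $\|1-q\bar p\|_*$ and $\|1-q(\bar p+\xi_j)\|_*$ are at most $1/2$. The recursion reads $G_j=q+\{1-q(\bar p+\xi_j)\}G_{j-1}$, so $\|G_j\|_*\lesssim1$. It can also be written as
\[
G_j-1/\bar p=(1-q\bar p)(G_{j-1}-1/\bar p)-qG_{j-1}\xi_j.
\]
Iterating,
\begin{equation}
G_J-\frac1{\bar p}=-\frac{(1-q\bar p)^J}{\bar p}-\sum_{j=1}^JF_j\xi_j,\qquad F_j=(1-q\bar p)^{J-j}qG_{j-1}. \label{eq: expansion}
\end{equation}
Here $\|F_j\|_*\le C2^{j-J}$, and $F_j$ depends only on the groups $\mathcal G_0,\dots,\mathcal G_{j-1}$. Since $2^{-J}\le n^{-2}\le\Delta_T$,
\begin{equation}
\|G_J-1/\bar p\|_*\lesssim L^2\Delta_T. \label{eq: G}
\end{equation}

\textbf{Step 2} (The effect on the signal). Let $\mu=gf_X$ and $\mu_T=\mF^{-1}[\chi_T\mF\mu]$. Condition (ii) and Taylor's formula give $\|\mu_T\|_\R\lesssim T^{-\beta}$ and $\|\mu-\sum_{T\le H}\mu_T\|_\R\lesssim H^{-\beta}$. By (\ref{eq: model}), $\psi:=\Ep[\hat\psi]=\varphi_U\mF\mu$. With the notation $Z_F=\mF^{-1}[\chi_TF(\hat\psi-\psi)]$, we have
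\begin{equation}
\mF^{-1}[\chi_T\Gamma_{T,J}\hat\psi]-\mu_T
=K_{(p-\bar p)/\bar p}*\mu_T+K_{p(G_J-1/\bar p)}*\mu_T+T^\alpha Z_{G_J}. \label{eq: block}
\end{equation}
We show that each term on the right is $O(H^{-\beta})$ uniformly on $I$.

The first term vanishes if $r=1$. Otherwise, by (\ref{eq: bias}) and Lemma \ref{lem: multiplier}, it is at most a constant times $T^{1/2-\gamma-\beta}r^{-1/2}=L^{-1/2}H^{-\beta}$.

For the second term we use (\ref{eq: expansion}). The part $(1-q\bar p)^J/\bar p$ contributes $O(\sqrt T\,n^{-2})=O(H^{-\beta})$. With $V_j=K_{pF_j}*\mu_T$, the $j$-th summand contributes, up to sign,
\[
\frac{T^\alpha}{m'}\sum_{l\in\mathcal G_j}\Big\{w_T(\eta_l)V_j(x-\eta_l)-\int w_T(u)V_j(x-u)f_U(u)du\Big\}.
\]
Condition on the earlier groups. They determine $F_j$, and also whether $F_j$ is well defined with $\|F_j\|_*\le C2^{j-J}$. When it is, Lemma \ref{lem: multiplier} and (\ref{eq: weight}) give
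\[
\|V_j\|_\R\lesssim2^{j-J}T^{-\beta}\sqrt{rT},\qquad
\int w_T^2(u)|V_j(x-u)|^2f_U(u)du\lesssim4^{j-J}T^{-2\beta}r.
\]
The Fourier transform of $V_j$ is supported in $[-T,T]$, so $\|V_j'\|_\R\le T\|V_j\|_\R$. Since $T\le m$, Lemma \ref{lem: bernstein} bounds the $j$-th contribution on $I$ by a constant times $2^{j-J}T^{-\beta}L^2\Delta_T$. By Lemma \ref{lem: tuning}, the sum over $j$ is $O(H^{-\beta})$.

\textbf{Step 3} (The noise of the main sample). Let $F$ be nonrandom with $\|F\|_{\mD_T}\lesssim1$, and put $h=\mF^{-1}[\chi_TF]$. Then $Z_F(x)$ is the centered average of the variables $Y_lh(x-W_l)$, and
\[
\|h\|_\R\lesssim T,\qquad \|h'\|_\R\lesssim T^2,\qquad \|h\|_2^2\lesssim T.
\]
By Condition (i), these variables have second moments $O(T)$. Multiplying them by $1\{|Y_l|\le n^{1/3}\}$ changes their means by $O(T/n)$. Since $T\le n^{1/4}$, Lemma \ref{lem: bernstein} gives the first of the bounds
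\begin{equation}
\|Z_F\|_{[-n^4,n^4]}\lesssim\sqrt{TL/n},\qquad \|Z_F\|_\R\lesssim n, \label{eq: Z}
\end{equation}
and the second follows from $\max_l|Y_l|\le n^{1/3}$.

If $\star=\ind$, we condition on the error sample and apply (\ref{eq: Z}) with $F=G_J$. By Lemma \ref{lem: tuning}, the last term of (\ref{eq: block}) is $O(H^{-\beta})$ on $I$.

If $\star=\dep$, we write
\[
Z_{G_J}=Z_{1/\bar p}+K_{G_J-1/\bar p}*Z_1,
\]
and use (\ref{eq: Z}) only for the nonrandom functions $1/\bar p$ and $1$. The first part is bounded as before. In the convolution, split the integral at $|u|=n^4/2$. Lemma \ref{lem: multiplier}, (\ref{eq: G}) and (\ref{eq: Z}) give
\[
T^\alpha\|K_{G_J-1/\bar p}*Z_1\|_I
\lesssim T^\alpha\sqrt{rT}\,L^2\Delta_T\Big(\sqrt{TL/n}+\frac1n\Big)
\lesssim\frac{L^{5/2}T^{2\alpha+1}r}{\sqrt{nm}}.
\]
By Lemma \ref{lem: tuning}, this is $O(H^{-\beta})$.

\textbf{Step 4} (The ratio). There are $O(L)$ values of $T$, so $\|\hat\mu-\mu\|_I\lesssim LH^{-\beta}\lesssim L^5\rho_n^\star$. The same argument with $Y$ replaced by $1$ gives $\|\hat f_X-f_X\|_I\lesssim L^5\rho_n^\star=o(1)$. On $I$ we have $f_X\ge1/M$ and $|g|\le M^2$. Therefore $\|\hat g^\star-g\|_I\lesssim L^5\rho_n^\star$, which proves the theorem.
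\end{proof}

\subsection{Proof of Corollary \ref{cor: gap}}

Note that $d_3-d_1=2\alpha+1-2\sigma$. If $d_3\le d_1+d_2$, then $(nm)^{-\beta/d_3}\le(nm)^{-\beta/(d_1+d_2)}$. The latter is a weighted geometric mean of $n^{-\beta/d_1}$ and $m^{-\beta/d_2}$, so it is at most $\rho_n^{\ind}$.

Now let $d_3>d_1+d_2$ and $m\sim n^\zeta$. The third term of $\rho_n^{\dep}$ dominates by a power of $n$ exactly when $(1+\zeta)/d_3<\min\{1/d_1,\zeta/d_2\}$. This is (\ref{eq: window}), and it holds at $\zeta=d_2/d_1$.

For (a), $\sigma=1$ and $d_2\ge2\alpha-1$. For (b), the inequality $4\beta\le2\alpha-\sigma$ implies $d_2=2\alpha-\sigma$, which is less than $2\alpha+1-2\sigma$ because $\sigma<1$. For (c), $\sigma=0$ and $d_2=2(\alpha\vee\beta)$. \qed

\subsection{Proof of Theorem \ref{thm: inner}}

Let $R=\lceil(nL^2)^{1/(2\beta+1)}\rceil$, and let $P=Q$ be the uniform law on $[0,1]$. Take $u_k(x)=v_k(x)=\delta R^{-\beta}\Phi(Rx-k)$ for $k=0,\dots,R-1$. For a small constant $\delta$, the densities of $P_a$ and $Q_\theta$ belong to the class, and
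\[
\Psi=1+\delta^2\|\Phi\|_2^2\,R^{-2\beta}\cdot\frac1R\sum_ka_k\theta_k.
\]
The average tends in probability to $0$ under $\Pi_0$ and to $1/3$ under $\Pi_1$. With $N_1=N_2=n/R$ and $\ell=L$, we have $s_1=s_2=O(L^{-1/2})$. Theorem \ref{thm: coupling} and the testing argument in the proof of Lemma \ref{lem: testing} give the lower bound.

For the upper bound, let $\hat f_i$ be the histogram with $T$ equal bins, and put $\bar f_i=\Ep[\hat f_i]$ and $e_i=\hat f_i-\bar f_i$. Then
\[
\int\hat f_1\hat f_2-\Psi=-\int(f_1-\bar f_1)(f_2-\bar f_2)+\int\bar f_1e_2+\int\bar f_2e_1+\int e_1e_2.
\]
The first term is at most $T^{-2\beta}$ in absolute value. The next two are centered with variance $O(1/n)$. Since $\Ep\|e_i\|_2^2\le T/n$, the last has mean absolute value at most $T/n$ under any coupling. Taking $T\sim n^{1/(2\beta+1)}$ proves the claim.

If the samples are independent, the last term is centered with variance at most $2T/n^2$. The choice $T\sim n^{2/(4\beta+1)}$ then gives the faster rate quoted in Section \ref{sec: extension}. \qed

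\end{document}
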